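\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{The Price of Reliability in Large-Scale Storage Regeneration with Fixed Repair Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a correlated fault, a storage system based on repair codes must activate replacement servers so that $n$ servers are operational by a deadline. De Pellegrini, El Azouzi, Silva and Hassani solved the fluid version of this problem with an open-loop threshold policy.

We determine how much must be paid above their optimum, in the underlying Markov model, to make the failure probability at most $e^{-L}$. We assume that the repair degree $d$ is fixed, the fault size and the maximum activation rate are proportional to $n\to\infty$, the fluid problem is strictly feasible, and $\ln n\le L=o(n)$. Open-loop policies pay order $\sqrt{nL}$. Over all causal activation policies, the least extra expected cost is asymptotic to $C_*\sqrt n+C_{**}\,n^{d/(2d+1)}L^{(d+1)/(2d+1)}$, and we identify both constants.

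We also find the least extra cost, up to constant factors, for every number $K$ of inspections of the state. For $L\le n^{1/(2d+3)}$, each inspection replaces $L$ by its logarithm in the open-loop rate, until order $\sqrt n$ is reached. For fixed $K$, we obtain the exact leading constant in that range and for $L\ge n^{1/(2d+2)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stateful cloud applications keep their state in coded distributed storage. When an outage removes many storage servers at once, the lost redundancy has to be rebuilt within a prescribed time. With a repair code, a new server becomes operational after it has downloaded $d$ small chunks. Activations and downloads are costly, downloads take a random time, and servers keep failing while the repair is under way.

De Pellegrini, El Azouzi, Silva and Hassani~\cite{source} modeled this operation as a Markov decision process and minimized the cost of its fluid approximation. Their policy activates servers at full rate during one time interval, and never observes the system. It delivers $n$ operational servers \emph{on average}, so in a large system it misses the target about half of the time. The remedy proposed in~\cite{source} is to inflate the target by a margin, whose size is left unspecified.

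Availability agreements, however, prescribe a very small failure probability $\delta=e^{-L}$. We ask what such a guarantee costs, and how far the threshold policy can be improved by a controller that observes the repair and reacts to it.

The answer depends on a feature of regeneration. A server activated a short time $v$ before the deadline must finish all $d$ downloads, so it is useful with probability of order $v^d$. Late corrections are therefore \emph{expensive}: each useful server costs order $v^{-d}$. They are also \emph{scarce}: only order $nv^{d+1}$ useful servers can still be obtained. Meanwhile, the remaining uncertainty has order $\sqrt{nv}$.

We let $n$ grow with $d$ fixed, scale the fault and the activation rate linearly in $n$, and assume strict fluid feasibility and $\ln n\le L=o(n)$. As in~\cite{source}, only activations are controlled. Let $\Delta_K$ be the least expected cost, in excess of the fluid optimum, of a policy that polls the state at most $K$ times and fails with probability at most $\delta$. We prove the following.
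\begin{itemize}
\item[i.] \emph{No feedback.} The inflated threshold policy is asymptotically optimal, and $\Delta_0=\Theta(\sqrt{nL})$ (Thm.~\ref{thm:fixed}).
\item[ii.] \emph{Unrestricted feedback.} We have
\[
\Delta_\infty\sim C_*\sqrt n+C_{**}\,n^{\frac d{2d+1}}L^{\frac{d+1}{2d+1}}
\]
(Thm.~\ref{thm:full}). Thus all reliability levels with $\ln n\le L=o(n^{1/(2d+2)})$ have the same asymptotic price.
\item[iii.] \emph{Limited feedback.} One scalar recursion gives the order of $\Delta_K$, uniformly in $K$ (Thm.~\ref{thm:all}). If $L\le n^{1/(2d+3)}$, then $\log^*L-O(1)$ polls are necessary and sufficient to come within a constant factor of $\Delta_\infty$ (Cor.~\ref{cor:polls}). For fixed $K$, we find the leading constant when $L\le n^{1/(2d+3)}$ or $L\ge n^{1/(2d+2)}$ (Thm.~\ref{thm:fixed}).
\end{itemize}
The lower bounds allow randomization and adaptively chosen polling times. The upper bounds use neither.

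Sec.~\ref{sec:related} discusses earlier work. Secs.~\ref{sec:system} and~\ref{sec:problem} define the model and the problem, which Sec.~\ref{sec:solution} solves. Sec.~\ref{sec:num} evaluates the formulas and Sec.~\ref{sec:concl} lists open questions. All proofs are in the Appendix.

\begin{table}[t]\caption{Principal symbols}
\centering\scriptsize
\begin{tabular}{|p{0.2\columnwidth}|p{0.68\columnwidth}|}
\hline
{\it Symbol} & {\it Meaning}\\ \hline
$n$, $d$, $T$ & target number of servers, repair degree, deadline\\
$\zeta=\rho n$, $\omega$ & maximum activation rate, fraction surviving the fault\\
$\lambda$, $\mu$ & chunk transfer rate, server failure rate\\
$X$ & number of operational servers at the deadline\\
$\delta=e^{-L}$, $K$ & allowed failure probability, number of polls\\
$\eps$, $q$, $\tau$ & $L/n$, \ $2d+2$, \ $\eps^{1/(2d+1)}$\\
$\gamma$, $v^*$ & fluid multiplier, fluid switch-off epoch\\
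$\pi$, $A$, $V$ & price, remaining capacity, remaining variance\\
\hline
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}

Regenerating codes were introduced in~\cite{dimakis} and assessed at system level in~\cite{jiekak}. Repair has been scheduled to minimize long-run cost~\cite{calis} and regulated to protect durability~\cite{liquid}. The closest work is~\cite{source}, from which we take the model, the cost and the threshold solution of the fluid problem. We know of no previous bound on the cost of enforcing its terminal constraint with high probability.

Gaps of order $\sqrt n$ between fluid and stochastic optima are known for restless bandits, where Yan, Wang and Ying~\cite{yan} capture the correction by a Gaussian stochastic program. Their model is in discrete time and has no chance constraint. Our constant $C_*$ is of the same nature. The recursion that defines it, in which supply is bought at increasing prices as a forecast improves, is that of risk-limiting dispatch~\cite{rld}. Corrections that become costlier near a deadline go back to Bather and Chernoff~\cite{bather}. In our problem the Gaussian program gives only the first term of $\Delta_\infty$. Stolyar and Wang~\cite{stolyar} showed that feedback can exploit exponential lead times to reduce the order of steady-state inventory costs.

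The effect of successive rounds of feedback also has precedents. On the Gaussian channel, rare but expensive corrections produce towers of exponentials~\cite{gallager}. Yavas, Kostina and Effros~\cite{yavas} obtain an achievable second-order term with an iterated logarithm for codes with a few decoding times. In batched bandits, regret exponents converge geometrically in the number of batches~\cite{perchet,gao}, and we handle adaptive polling times by comparison with a fixed grid, as in~\cite{gao}. Both behaviors occur in regeneration, and we determine how they combine.

\section{System Model}\label{sec:system}

Fix an integer $d\ge1$, constants $\lambda,\mu,T,\rho,\beta,c_1>0$ and $c_2\ge0$, and $\omega\in(0,1)$. After the fault, $\lceil\omega n\rceil$ servers are operational. We measure time backwards: \emph{epoch} $v$ is the instant $v$ time units before the deadline. The repair thus runs from epoch $T$ to epoch $0$.

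\subsection{Markov model}

Candidate servers arrive as a Poisson process of rate $\zeta=\rho n$. Each carries an independent uniform mark on $[0,1]$ and is activated if the mark is below the control $u(v)\in[0,1]$. An activated server downloads $d$ chunks in parallel, in exponential times of rate $\lambda$, and is then operational. Every server fails at rate $\mu$. All these times are independent. An activation costs $c_1$, and a chunk received before the deadline costs $c_2\beta$.

Let $X_i[v]$ count the live servers holding $i$ chunks at epoch $v$, with all operational servers counted in $X_d$. Put $X=X_d[0]$. The repair \emph{fails} if $X<n$ or if $X_d$ ever falls below $d$.

This is the chain of~\cite{source}, except that there the states with $X_d<d$ are absorbing. They can be reached only if fewer than $d$ initial servers survive. That event is independent of the candidates and has probability $e^{-\Omega(n)}$, so the difference changes expected costs by $o(1)$.

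The history $\F_v$ consists of the controller's random seed and of everything that has happened to each initial or activated server up to epoch $v$. A \emph{policy} is a predictable control $u$. It \emph{uses $K$ polls} if there are random epochs
\[
T=T_0\ge T_1\ge\dots\ge T_K\ge T_{K+1}=0
\]
such that $T_{j+1}$ and the values of $u$ on $(T_{j+1},T_j)$ are determined by the history at $T_j$. The case $K=0$ is open loop, and $K=\infty$ stands for all policies.

\subsection{Fluid approximation}

A server with $i$ chunks at epoch $v$ is operational at the deadline with probability
\[
p_i(v)=e^{-\mu v}(1-e^{-\lambda v})^{d-i}.
\]
An activation at epoch $v$ therefore has expected yield $g(v)=p_0(v)$. Its expected cost is
\[
\chi(v)=c_1+c_2\beta d\,\frac{\lambda}{\lambda+\mu}\big(1-e^{-(\lambda+\mu)v}\big).
\]
We call $\pi=\chi/g$ the \emph{price}. For every policy, the expected cost $J(u)$ and the mean of $X$ are
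\begin{equation}\label{eq:means}
J(u)=\zeta\,\E\!\int_0^T\!\!\chi u,\quad
\E X=\lceil\omega n\rceil e^{-\mu T}+\zeta\,\E\!\int_0^T\!\! gu .
\end{equation}
After division by $n$, the fluid problem of~\cite{source} is to minimize $\rho\int\chi u$ over deterministic controls with
\begin{equation}\label{eq:fluid}
\omega e^{-\mu T}+\rho\int_0^T gu=1 .
\end{equation}
Its path constraint $X_d\ge d$ is slack for large $n$. We denote its value by $J^*$, and assume \emph{strict feasibility} throughout:
\[
\omega e^{-\mu T}+\rho\int_0^Tg>1 .
\]

\section{Optimal Control Problem}\label{sec:problem}

A policy is \emph{reliable} if it fails with probability at most $\delta=e^{-L}$. Its \emph{excess} is $J(u)-nJ^*$.

\begin{prob}[Reliable Storage Regeneration]
Find the infimum $\Delta_K$ of the excess over reliable policies that use $K$ polls.
\end{prob}

All limits are for $n\to\infty$, along any sequence $L=L(n)$ with
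\begin{equation}\label{eq:range}
\ln n\le L=o(n).
\end{equation}
The lower limit ensures that abandoning the repair with probability $\delta$ saves only $O(1)$. We write
\[
\eps=L/n,\qquad q=2d+2,\qquad \tau=\eps^{1/(2d+1)} .
\]
Generic positive constants $c,C$ and implied constants may depend on the model and on fixed auxiliary parameters, but not on $n$ or $L$. They do not depend on $K$ unless $K$ is declared fixed.

\subsection{Decomposition of the excess}

The threshold structure in the next lemma is due to~\cite{source}. We include a short proof because we also need the monotonicity of the price.

\begin{lemma}\label{lem:fluid}
There is $\gamma>0$ such that $u^*=\mathbf 1\{\pi<\gamma\}$ solves the fluid problem. It equals $1$ on an interval with left end $v^*\in(0,T)$, and $\pi$ decreases strictly from $\infty$ to $\gamma$ on $(0,v^*]$. Every policy satisfies
\begin{equation}\label{eq:identity}
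J(u)-nJ^*=\gamma(\E X-n)+\E\Pi+O(1),
\end{equation}
where $\Pi=\zeta\int_0^T|\pi-\gamma|\,g\,|u-u^*|$.
\end{lemma}

For a reliable policy, $\E(n-X)^+\le n\delta\le1$. Its excess is hence $\E\Lambda+O(1)$, where
\[
\Lambda=\gamma(X-n)^++\Pi\ge0 .
\]
The controller pays for surplus servers and for activations at the wrong time.

\subsection{Remaining capacity and variance}

Let $x_i[v]=\lim\E X_i[v]/n$ under $u^*$. Define
\[
A(v)=\zeta\int_0^vg,\qquad
V(v)=\sum_{i=0}^dx_i[v]\,p_i(v)\big(1-p_i(v)\big)
\]
for $0\le v\le v^*$, and set
\[
V(T)=\sigma^2:=1-\omega e^{-2\mu T}.
\]
Thus $A(v)$ is the expected yield of activating every candidate after epoch $v$. Under $u^*$, $nV(v)$ is asymptotically the variance of $X$ still unresolved at epoch $v$. As $v\to0$,
\begin{equation}\label{eq:small}
\pi(v)\sim \frac{c_1}{(\lambda v)^{d}},\quad
\frac{A(v)}n\sim av^{d+1},\quad V(v)\sim s^2v,
\end{equation}
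where $a=\rho\lambda^d/(d+1)$ and $s^2=\mu+\lambda x_{d-1}[0]$. These relations hold up to constant factors on all of $(0,v^*]$. Moreover, $A(v)\le anv^{d+1}$.

\section{Solution}\label{sec:solution}

A \emph{schedule} is a deterministic sequence $T=t_0\ge t_1\ge\dots\ge t_K>t_{K+1}=0$ with $t_1<v^*$, which may depend on $n$. We attach two margins to each window $(t_{j+1},t_j)$:
\[
B_j=\sqrt{2nLV(t_j)},\qquad
P_j=\sqrt{2dnV(t_j)\ln(1/t_{j+1})} .
\]
We set $P_K=0$, and use $P_j$ only when $t_{j+1}\le1/e$.

Informally, a shortfall $B_j$ arises after epoch $t_j$ with probability about $\delta$. The surplus held at $t_j$ and the capacity left at $t_{j+1}$ must together cover it. A shortfall $P_j$ arises with probability about $t_{j+1}^d$, which is just rare enough to offset the price of correcting it at $t_{j+1}$.

\subsection{A bound for all policies}

Any policy with $K$ polls is blind during one of the $K+1$ windows of a schedule. This leads to the following bound.

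\begin{lemma}\label{lem:converse}
For each $\eta\in(0,1)$ there is $t_\eta>0$ with the following property. If $c>0$ is fixed, $t_1\le t_\eta$ and $t_K\ge c\tau$, then for large $n$
\begin{multline*}
\Delta_K\ge(1-\eta)\gamma\min_{0\le j\le K}
\max\big\{(1-\eta)P_j,\\ (1-\eta)B_j-A(t_{j+1})\big\}-O(1).
\end{multline*}
\end{lemma}

\subsection{Barrier policies}

Alg.~\ref{alg} starts with a shifted threshold policy. At each poll it forecasts the outcome and orders enough \emph{rescue} servers to restore a prescribed surplus $b_j$. Orders are measured in expected yield, so no observation is needed between polls.

\begin{algorithm}[t]\caption{Barrier Policy}\label{alg}
\small
\begin{algorithmic}[1]
\STATE \textbf{input:} a schedule $(t_j)$ and levels $b_0,\dots,b_K$
\STATE Apply $u^*$ with its switch-off epoch moved so that $\E X=n+b_0$ without rescue. Call the initial servers and those activated in this step \emph{base} servers.
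\STATE $M_0\leftarrow n+b_0$, \ $Q_0\leftarrow0$
\FOR{$j=1,\dots,K$}
\STATE Poll at epoch $t_j$. Let $M_j$ be the sum of $p_i(t_j)$ over live base servers, where $i$ is the server's number of chunks.
\STATE $Q_j\leftarrow\max\{Q_{j-1},\,n+b_j-M_j\}$, \ $D_j\leftarrow Q_j-Q_{j-1}$
\STATE Until epoch $t_{j+1}$, set $u(v)=\mathbf 1\{\zeta\int_v^{t_1}gu<Q_j\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A schedule is \emph{regular} if, for some fixed $c\in(0,1/2]$, we have $t_1\le v^*-c$, $t_K\ge c\tau$, and $t_{j+1}\le(1-c)t_j$ for $j\ge1$. It then has $O(\ln n)$ polls.

\begin{lemma}\label{lem:barrier}
Fix $\eta\in(0,1)$. Suppose that the schedule is regular, $|b_0|=O(\sqrt{nL})$, and
\begin{equation}\label{eq:cover}
b_j+A(t_{j+1})\ge(1+\eta)B_j,\qquad 0\le j\le K.
\end{equation}
For large $n$, Alg.~\ref{alg} is reliable and its excess is at most
\begin{multline}\label{eq:cost}
\gamma b_0+o(|b_0|)+O(1)\\
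+\sum_{j=1}^K\pi(t_j)\,\E\Big[D_j\Big(1+C\min\Big\{1,\frac{D_j}{nt_j^{d+1}}\Big\}\Big)\Big],
\end{multline}
where $C$ depends only on $c$ and the model.
\end{lemma}

A suitable choice of levels gives the counterpart of Lemma~\ref{lem:converse}.

\begin{lemma}\label{lem:achieve}
For fixed $\eta\in(0,1)$ and a regular schedule with $t_1\le1/e$,
\begin{multline*}
\Delta_K\le(\gamma+o(1))\Big[(1+\eta)\sum_{j<K}P_j\\
+\max_{0\le j\le K}\big((1+\eta)B_j-A(t_{j+1})\big)\Big]+O(\sqrt n).
\end{multline*}
\end{lemma}

\subsection{Unrestricted feedback}

Even a controller that always observes the system must hold the surplus
\begin{align}
m&=\max_{t\ge0}\big(s\sqrt{2nLt}-ant^{d+1}\big)\label{eq:m}\\
&=\frac{2d+1}{2d+2}\left(\frac{(2s^2)^{d+1}}{2\rho\lambda^d}\,n^dL^{d+1}\right)^{\frac1{2d+1}}\nonumber
\end{align}
at the maximizing epoch $t^*=\Theta(\tau)$. It must also pay to absorb ordinary fluctuations before that epoch.

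To describe the latter cost, take $\eta\in(0,1)$ and $N\ge2$. Let $\psi_j=\eta(1+\eta)^{j-1}$, and define $t_j\in(0,v^*)$ by
\begin{equation}\label{eq:grid}
\pi(t_j)=\gamma+\psi_j,\qquad j\ge1 .
\end{equation}
Let $G_j$ be independent centered Gaussian variables with variances $V(t_j)-V(t_{j+1})$. Starting from $h_N(z)=\gamma z^++\psi_Nz^-$, where $z^-=(-z)^+$, define for $j=N,\dots,2$
\begin{equation}\label{eq:dp}
\begin{split}
f_j(z)&=\min_{\xi\ge0}\{\psi_j\xi+h_j(z+\xi)\},\\
h_{j-1}(z)&=\E f_j(z+G_{j-1}).
\end{split}
\end{equation}
Finally, set
\[
C(\eta,N)=\min_zh_1(z),\qquad C_*=\sup_{\eta,N}\frac{C(\eta,N)}{1+\eta}.
\]
The constant $C_*$ depends on neither $n$ nor $\delta$.

\begin{thm}\label{thm:full}
Under strict feasibility and~\eqref{eq:range}, we have $0<C_*<\infty$ and
\[
\Delta_\infty\sim C_*\sqrt n+\gamma m .
\]
Barrier policies with $O(\ln n)$ polls come within any fixed factor greater than $1$ of this value.
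\end{thm}

\subsection{Limited feedback}

For $\phi\ge1$, let $\nu_0=1$ and
\begin{equation}\label{eq:ladder}
\nu_{j+1}=\max\big\{e^{-\phi/\nu_j},\ (\eps\nu_j)^{1/q}\big\}.
\end{equation}
Up to constants, $\nu_j$ describes how late the $j$-th poll can be when the surplus is $\sqrt{n\phi}$. The first entry of the maximum comes from price and the second from capacity. Let $\phi_K$ be the least $\phi\ge1$ with $L\nu_K\le\phi$.

\begin{thm}\label{thm:all}
Under strict feasibility and~\eqref{eq:range}, uniformly over finite $K\ge0$,
\[
\Delta_K=\Theta\big(\sqrt{n\phi_K}\big).
\]
\end{thm}

Put $L_0=L$ and $L_{j+1}=\max\{1,\ln L_j\}$, and let $\log^*L$ be the least $j$ with $L_j=1$. Put also $\theta_K=(1-q^{-K})/(q-1)$.

\begin{cor}\label{cor:polls}
Under the same assumptions, for any finite $K=K(n)$:\\
i. If $L\le n^{1/(2d+3)}$, then $\Delta_K=\Theta(\sqrt{nL_K})$, and $\Delta_K=O(\Delta_\infty)$ iff $K\ge\log^*L-O(1)$.\\
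ii. If $L\ge n^{1/(2d+2)}\ln n$, then $\Delta_K=\Theta(n\eps^{(1+\theta_K)/2})$, and $\Delta_K=O(\Delta_\infty)$ iff $K\ge\log_q\ln(n/L)-O(1)$.
\end{cor}

For a fixed number of polls, the two bounds also agree on the constant in the following cases.

\begin{thm}\label{thm:fixed}
Assume strict feasibility and~\eqref{eq:range}, and fix $K\ge1$.\\
i. $\Delta_0\sim\gamma\sigma\sqrt{2nL}$. This is attained by the threshold policy with target $n+(1+o(1))\sigma\sqrt{2nL}$, for a suitable $o(1)$.\\
ii. If $L\le n^{1/(2d+3)}$, then $\Delta_K\sim\gamma\sigma\sqrt{2d\,nL_K}$.\\
iii. If $L\ge n^{1/(2d+2)}$, then $\Delta_K\sim\gamma ny_K$, where
\[
y_0=\sigma\sqrt{2\eps},\qquad y_{j+1}=s\sqrt{2\eps}\,(y_j/a)^{1/q}.
\]
\end{thm}

\section{Numerical Results}\label{sec:num}

The values in this section are evaluations of the asymptotic formulas. They are not simulations or guarantees at finite $n$.

By Thm.~\ref{thm:fixed}i, the relative margin on the target left unspecified in~\cite{source} is $\sigma\sqrt{2L/n}$ to leading order. The values $\omega=0.78$, $\mu=10^{-3}\,\mathrm s^{-1}$ and $T=3.5$~s of that paper give $\sigma\approx0.475$. For $\delta=10^{-5}$, the formula yields $7.2\%$ at $n=10^3$ and $2.3\%$ at $n=10^4$.

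Table~\ref{tab:orders} shows three reliability levels for $d=2$. In the first row, price limits the controller and each poll gains a logarithm. In the last row, capacity limits it and each poll improves the exponent. The middle row mixes the two effects. There, \eqref{eq:ladder} gives $\phi_1=L\eps^{1/6}=n^{1/120}$, whereas two polls require $e^{-\phi}\le\phi^6n^{-1/20}$, so that $\phi_2=\Theta(\ln n)$.

These regimes separate slowly. For $d=2$, the range of Thm.~\ref{thm:fixed}ii requires $n$ of order $10^9$ or more. The results on polling should therefore be read as scaling laws.

\begin{table}[t]\caption{Order of $\Delta_K$ for $d=2$}\label{tab:orders}
\centering\scriptsize
\renewcommand{\arraystretch}{1.5}\setlength{\tabcolsep}{4pt}
\begin{tabular}{c||cccc}
$L$ & $K=0$ & $K=1$ & $K=2$ & $K=\infty$\\ \hline\hline
$\ln n$ & $\sqrt{n\ln n}$ & $\sqrt{n\ln\ln n}$ & $\sqrt{n\ln\ln\ln n}$ & $\sqrt n$\\
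$n^{3/20}$ & $n^{23/40}$ & $n^{121/240}$ & $\sqrt{n\ln n}$ & $\sqrt n$\\
$n^{1/2}$ & $n^{3/4}$ & $n^{17/24}$ & $n^{101/144}$ & $n^{7/10}$
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

In the scaling studied here, the fluid optimum of~\cite{source} is the correct first-order cost of reliable regeneration. With the right margin, its threshold policy is also second-order optimal in open loop. Feedback reduces the second-order term by an unbounded factor, and Thm.~\ref{thm:full} gives the limit of this improvement over all activation policies.

Three questions remain. First, for finite $K\ge1$ and $n^{1/(2d+3)}<L<n^{1/(2d+2)}$, we have the order of $\Delta_K$ but not its constant. Second, our estimates are not uniform in $d$, so codes whose repair degree grows with $n$ need a separate analysis. Third, a controller might also pause or duplicate downloads, which this model excludes.

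\appendix

\section*{Proof of Lemma~\ref{lem:fluid}}
\begin{IEEEproof}
For $\gamma'>0$, the derivative of $\chi-\gamma'g$ has the sign of
\[
c_2\beta d\lambda-\gamma'(1-e^{-\lambda v})^{d-1}(\lambda d+\mu-\mu e^{\lambda v}).
\]
The subtracted product is positive on an interval and log-concave there. Hence the set where the derivative is negative is an interval, possibly empty. Since $\chi-\gamma'g$ starts at $c_1>0$, the set $\{\pi<\gamma'\}$ is an interval as well. So $\pi$ is quasi-convex.

The function $\pi$ is analytic and $\pi(0+)=\infty$, so its level sets in $(0,T]$ are finite. Thus $\int_0^T g\mathbf 1\{\pi<\gamma'\}$ varies continuously from $0$ to $\int_0^Tg$. Strict feasibility gives a $\gamma$ for which $u^*$ satisfies~\eqref{eq:fluid}. By quasi-convexity $\pi$ is nonincreasing on $(0,v^*]$, and by analyticity it is strictly decreasing.

For every control, $(\chi-\gamma g)(u-u^*)=|\pi-\gamma|\,g\,|u-u^*|$. Integration proves fluid optimality and, with~\eqref{eq:means}, gives~\eqref{eq:identity}.
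\end{IEEEproof}

\section*{Auxiliary Lemmas}

Call a random variable \emph{elementary} if it is a finite sum of independent centered terms, each either bounded by $1$ in absolute value or a centered compound Poisson variable with jumps so bounded.

\begin{lemma}\label{lem:tails}
For $\eta\in(0,1)$ there is $\ell_\eta\ge1$ such that the following holds when $\ell\ge1$ and $W\ge\ell_\eta\ell$.\\
i. If $Y$ is elementary, $\Var Y\le W$ and $y=(1+\eta)\sqrt{2W\ell}$, then
\[
\Prob\{Y>y\}\le e^{-(1+\eta)\ell},\qquad \E(Y-y)^+\le\sqrt W e^{-\ell}.
\]
ii. If $S$ is a finite sum of independent Bernoulli and Poisson variables, $\Var S\ge W$ and $\ell\ge\ell_\eta$, then
\[
\Prob\{S<\E S-(1-\eta)\sqrt{2W\ell}\}\ge e^{-\ell}.
\]
\end{lemma}
\begin{IEEEproof}
i. Let $\theta=\sqrt{2\ell/W}$, which is small if $\ell_\eta$ is large. For $|x|\le1$ we have $e^{\theta x}-1-\theta x\le(e^\theta-1-\theta)x^2$. Hence
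\[
\ln\E e^{\theta Y}\le W(e^\theta-1-\theta)\le(1+\eta)\ell .
\]
Since $\theta y=2(1+\eta)\ell$, the claims follow from Markov's inequality and from $x^+\le e^{\theta x}/\theta$.

ii. We use Kolmogorov's converse exponential inequality~\cite[Lemma~8.1]{LT}. For each $\eta'>0$ it provides $C',c'>0$ such that a sum $Y$ of independent centered variables bounded by $1$, with variance $b^2$, satisfies
\[
\Prob\{Y>t\}\ge e^{-(1+\eta')t^2/(2b^2)}\quad\text{for } C'b\le t\le c'b^2 .
\]
Apply it to $\E S-S$ with $\eta'=\eta/2$ and $t=(1-\eta/2)b\sqrt{2\ell}$. Poisson terms are covered by passing to the limit from binomials with the same mean.
\end{IEEEproof}

In every application, $W\ge cn\tau$ and $\ell\le L$. The condition $W\ge\ell_\eta\ell$ then holds for large $n$, because $n\tau/L=\tau/\eps\to\infty$. Also, $\tau\ge n^{-1/(2d+1)}$ and $L\ge\ln n$ imply that for large $n$
\begin{equation}\label{eq:log}
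d\ln(1/t)\le L\quad\text{whenever } t\ge c\tau .
\end{equation}

\begin{lemma}\label{lem:track}
For reliable policies with excess at most $o(n)$, both $\int|u-u^*|$ and $\sup_{i,v}|X_i[v]/n-x_i[v]|$ tend to $0$ in probability. Consequently, in probability and uniformly in $v\in(0,v^*]$,
\begin{equation}\label{eq:var}
\frac1{nV(v)}\sum_iX_i[v]\,p_i(v)(1-p_i(v))\to1 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\E\Pi\le\E\Lambda=o(n)$. The continuous function $|\chi-\gamma g|$ has finitely many zeros on $[0,T]$, so $\E\int|u-u^*|\to0$.

Run $u$ and $u^*$ on the same initial servers and candidates. The expected number of candidates that they treat differently is $\zeta\E\int|u-u^*|=o(n)$. Under $u^*$, the numbers of servers that have entered and left each state obey the law of large numbers. They do so uniformly in time, being monotone with continuous limits. This proves the second limit. Finally, \eqref{eq:var} follows from $\sum_ip_i(1-p_i)=O(v)$ and $V(v)\ge cv$.
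\end{IEEEproof}

All our lower bounds are $o(n)$. In proving them, we may therefore restrict attention to the policies of Lemma~\ref{lem:track}.

For the next lemma, fix $c_0>0$ with $\pi(v)-\gamma\ge2c_0v^{-d}$ on $(0,v^*/2]$.

\begin{lemma}[Blind window]\label{lem:blind}
Let $0\le v'\le v\le T$ and $v'\le v^*/2$. Condition throughout on a history at epoch $v$ that determines $u$ on $(v',v)$. Let $S$ be the contribution to $X$ of the initial servers and of those activated by epoch $v'$. Suppose that $\ell\ge\ell_\eta$, that $\Var S\ge W\ge\ell_\eta\ell$, and that failure has probability at most $e^{-\ell}/2$. With $y=(1-\eta)\sqrt{2W\ell}$,
\begin{align}
\E S-n&\ge y-A(v'),\label{eq:blinda}\\
\E\Lambda&\ge y\min\{\gamma,\ c_0e^{-\ell}v'^{-d}\}\quad\text{if }v'>0.\label{eq:blindb}
\end{align}
\end{lemma}
\begin{IEEEproof}
By memorylessness, the servers alive at $v$ contribute independent Bernoulli variables to $S$. The activations in $(v',v)$ add an independent Poisson variable.

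Let $\bar R$ count the candidates arriving after $v'$ that would be operational at the deadline if activated. It is Poisson with mean $A(v')$ and independent of $S$, and $X\le S+\bar R$. If~\eqref{eq:blinda} were false, Lemma~\ref{lem:tails}ii would give $\Prob\{S+\bar R<n\}\ge e^{-\ell}$, a contradiction.

Next put $z=\E S-n$. With probability at least $e^{-\ell}/2$, both $S<\E S-y$ and $X\ge n$ hold. Thus
\[
\zeta\,\E\int_0^{v'}gu=\E(X-S)\ge\tfrac12e^{-\ell}(y-z)^+ .
\]
As $u^*=0$ on $(0,v')$ and $X\ge S$, we get
\[
\E\Lambda\ge\gamma z^++c_0e^{-\ell}v'^{-d}(y-z)^+ .
\]
Since $z^++(y-z)^+\ge y$, this proves~\eqref{eq:blindb}.
\end{IEEEproof}

\section*{Proof of Lemma~\ref{lem:converse}}
\begin{IEEEproof}
Take $t_\eta\le\min\{v^*/2,1/e\}$ and $\eta'=\eta/4$. Let $I$ be the least $j$ with $T_{j+1}\le t_{j+1}$, so that $I\le K$. On $\{I=j\}$ we have $T_j\ge t_j$, and $T_{j+1}$ is chosen at $T_j$. Hence this event belongs to $\F_{t_j}$, and on it $\F_{t_j}$ determines the control on $(t_{j+1},t_j)$.

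On $\{I=j\}$, let $\delta'$ and $W'$ be the conditional failure probability and the conditional variance of $S$ for this window, given $\F_{t_j}$. Then $\E\delta'\le\delta$. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\delta'\le\tfrac12\delta^{1-\eta'},\qquad W'\ge W:=(1-\eta')nV(t_I).
\end{equation}
The first bound is Markov's inequality. For $I\ge1$, the second follows from~\eqref{eq:var}. For $I=0$,
\[
W'=\lceil\omega n\rceil e^{-\mu T}(1-e^{-\mu T})+\zeta\int_{t_1}^Tgu ,
\]
and this expression divided by $n$ tends to $\sigma^2$ in probability, by Lemma~\ref{lem:track} and~\eqref{eq:fluid}.

Fix a history with $I=j$ that satisfies~\eqref{eq:good}, and apply Lemma~\ref{lem:blind} with parameter $\eta'$. Taking $\ell=(1-\eta')L$ in~\eqref{eq:blinda} gives
\[
\E[\Lambda\mid\F_{t_j}]\ge\gamma\big((1-\eta)B_j-A(t_{j+1})\big).
\]
If $j<K$, take also $\ell=(1-\eta')d\ln(1/t_{j+1})$, which is at most $(1-\eta')L$ by~\eqref{eq:log}. For small enough $t_\eta$, we have $\ell\ge\ell_{\eta'}$ and $c_0e^{-\ell}t_{j+1}^{-d}=c_0t_{j+1}^{-d\eta'}\ge\gamma$. Then~\eqref{eq:blindb} gives
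\[
\E[\Lambda\mid\F_{t_j}]\ge\gamma(1-\eta)P_j .
\]
Since $\Lambda\ge0$, averaging over histories proves the lemma.
\end{IEEEproof}

\section*{Proof of Lemma~\ref{lem:barrier}}
\begin{IEEEproof}
The switch-off epoch moves by $O((1+|b_0|)/n)=o(1)$, so base activations end before the first poll. Since $\pi(v^*)=\gamma$, identity~\eqref{eq:identity} shows that the base servers alone have excess $\gamma b_0+O(1+b_0^2/n)$.

\emph{Reliability.} Let $S$ be the base servers' contribution to $X$, so that $M_j=\E[S\mid\F_{t_j}]$. The variables $M_j-S$ and $M_j-M_{j+1}$ are sums of separate contributions from the initial servers and from a Poisson family of new ones. They are therefore elementary. Under the base control, $\E X_i[v]/n\to x_i[v]$ uniformly. As in~\eqref{eq:var}, and by direct computation for $j=0$, we obtain
\begin{equation}\label{eq:basevar}
\Var(M_j-S)=(1+o(1))\,nV(t_j)
\end{equation}
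uniformly in $j$. Apply Lemma~\ref{lem:tails}i with $\ell=L$ and parameter $\eta/4$. Outside an event of probability $(K+1)\delta^{1+\eta/4}=o(\delta)$,
\begin{equation}\label{eq:typical}
M_j-S\le(1+\eta/2)B_j\qquad\text{for all }j.
\end{equation}

Let $R=\zeta\int_0^{t_1}gu$ be the expected yield of the rescue. Consider the largest $j\in\{0,\dots,K\}$ for which all orders have been served just before epoch $t_{j+1}$; the index $0$ always qualifies. After that epoch the control is $1$, so $R=Q_j+A(t_{j+1})$. Also $Q_j\ge n+b_j-M_j$. By~\eqref{eq:cover} and~\eqref{eq:typical},
\[
R\ge n-S+z,\qquad z:=\tfrac\eta2\min_iB_i\ge c\sqrt{nL\tau}.
\]
The case $j=0$ of~\eqref{eq:typical} gives $n-S+z\le C\sqrt{nL}$.

Given the trajectories of all base servers, $X-S$ is Poisson with mean $R$. A Poisson variable with mean at least $r$ is below $r-z$ with probability at most $e^{-z^2/(2r)}$. If $S<n$, take $r=n-S+z$. The conditional probability of $X<n$ is then at most
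\[
\exp(-c\tau\sqrt{nL})=\exp(-cL\tau/\sqrt\eps)=o(\delta).
\]
A drop of $X_d$ below $d$ has probability $e^{-\Omega(n)}=o(\delta)$ too. Hence the policy is reliable.

\emph{Cost.} Given the base trajectories, the expected rescue cost is $\zeta\int_0^{t_1}\pi gu$. With $c$ the regularity constant, call poll $j$ \emph{light} if $D_j\le A(t_j)-A((1-c)t_j)$. The right side is $\Theta(nt_j^{d+1})$.

If polls $1,\dots,j$ are light, order $D_j$ is served before the next poll, within a time $h\le ct_j$ with $h=O(D_j/(nt_j^d))$. Since $|\pi'(v)|=O(v^{-d-1})$, its price is at most $\pi(t_j)(1+O(h/t_j))$.

If $j$ is the first poll that is not light, then $D_j=\Omega(nt_j^{d+1})$. The entire remaining cost is at most $\zeta\chi(T)t_j=O(\pi(t_j)D_j)$. In both cases, the $j$-th term of~\eqref{eq:cost} covers the cost.
\end{IEEEproof}

\section*{Proof of Lemma~\ref{lem:achieve}}
\begin{IEEEproof}
Let $b_K$ be the maximum in the statement, and set $b_j=b_{j+1}+(1+\eta)P_j$. Then~\eqref{eq:cover} holds. Regularity gives $\sum_j\sqrt{V(t_j)}=O(1)$, so $0<b_0=O(\sqrt{nL})$ by~\eqref{eq:log}. From $Q_j\ge n+b_j-M_j$ we get
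\[
D_{j+1}\le\big(M_j-M_{j+1}-(1+\eta)P_j\big)^+ .
\]
The martingale increment $M_j-M_{j+1}$ has variance at most~\eqref{eq:basevar}. Lemma~\ref{lem:tails}i, with $\ell=d\ln(1/t_{j+1})$ and parameter $\eta/2$, yields
\begin{equation}\label{eq:stage}
\pi(t_{j+1})\,\E D_{j+1}=O\Big(\sqrt{nV(t_j)}\Big).
\end{equation}
The sum in~\eqref{eq:cost} is therefore $O(\sqrt n)$.
\end{IEEEproof}

\section*{Proof of Thm.~\ref{thm:full}}
\begin{IEEEproof}
Fix $\eta$ and $N$, and use the epochs~\eqref{eq:grid}. The difference $V(t_j)-V(t_{j+1})$ is the limiting normalized variance of an increment of $\E[X\mid\F_v]$ under $u^*$. It is positive, because initial servers can fail between the two epochs.

By backward induction in~\eqref{eq:dp}, each $h_j$ with $j<N$ is nonnegative and convex, with limiting slopes $-\psi_{j+1}$ and $\gamma$. So $h_1$ has a minimizer $z_1$. For $2\le j\le N$, the function $\psi_jz+h_j(z)$ has a minimizer $z_j$, and we take $z_N=0$. The minimum defining $f_j$ is attained at $\xi=(z_j-z)^+$, and $f_j$ is Lipschitz. Clearly $C(\eta,2)>0$, so $C_*>0$.

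\emph{i. The surplus at $t^*$.} Consider reliable policies as in Lemma~\ref{lem:track}, and let $Z[v]=\sum_iX_i[v]p_i(v)$. Apply~\eqref{eq:blinda} with $v=v'=t^*$, for which the blindness condition is empty. Its other hypotheses are checked as in~\eqref{eq:good}. For each fixed $\eta'>0$, with probability $1-o(1)$,
\[
Z[t^*]-n\ge(1-\eta')s\sqrt{2nLt^*}-A(t^*)\ge(1-O(\eta'))m .
\]
If $\delta'$ is the conditional failure probability at $t^*$, we always have
\[
n(1-\delta')\le\E[X\mid\F_{t^*}]\le Z[t^*]+A(t^*).
\]
Thus $(n+m-Z[t^*])^+\le O(m)+n\delta'$. As $n\E\delta'\le1$ and $m\to\infty$, the two estimates imply
\begin{equation}\label{eq:surplus}
\E(n+m-Z[t^*])^+=o(m).
\end{equation}

\emph{ii. The lower bound.} For large $n$ we have $t^*<t_N$. Put $Y_j=(Z[t_j]-n-m)/\sqrt n$ and write
\[
Y_{j+1}=Y_j+G_j^{(n)}+\xi_{j+1}.
\]
Here $G_j^{(n)}$ comes from the servers alive at $t_j$, and $\xi_{j+1}\ge0$ comes from those activated in $(t_{j+1},t_j)$. On that interval $\pi-\gamma\ge\psi_j$, so it contributes at least $\sqrt n\,\psi_j\E\xi_{j+1}$ to $\E\Pi$.

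Let $r$ and $r'$ be the conditional expectations, given $\F_{t_N}$, of $n^{-1/2}\zeta\int_{t^*}^{t_N}gu$ and of $n^{-1/2}(n+m-Z[t^*])^+$. The conditional mean of $(Z[t^*]-n-m)/\sqrt n$ is $Y_N+r$, and it is at least $-r'$. Hence $r\ge Y_N^--r'$ and
\[
\gamma(Y_N+r)+\psi_Nr\ge h_N(Y_N)-(\gamma+\psi_N)r' .
\]
The interval $(t^*,t_N)$ contributes at least $\sqrt n\,\psi_N\E r$ to $\E\Pi$, and $\E X\ge\E Z[t^*]$. By~\eqref{eq:identity} and~\eqref{eq:surplus}, the excess is at least
\[
(\gamma-o(1))m+\frac{\sqrt n}{1+\eta}\,\E\Big[h_N(Y_N)+\sum_{j=2}^N\psi_j\xi_j\Big].
\]

Given $\F_{t_j}$, the variable $G_j^{(n)}$ is a sum of independent centered terms bounded by $n^{-1/2}$. Its variance is a fixed linear function of $(X_i[t_j]/n)_i$, and by Lemma~\ref{lem:track} it tends in probability to $\Var G_j$. By the central limit theorem, the Wasserstein-$1$ distance between its conditional law and the law of $G_j$ tends to $0$ in probability. This distance has bounded second moment, so it also tends to $0$ in mean. Since $f_{j+1}$ is Lipschitz,
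\begin{align*}
\E[\psi_{j+1}\xi_{j+1}+h_{j+1}(Y_{j+1})]&\ge\E f_{j+1}(Y_j+G_j^{(n)})\\
&\ge\E h_j(Y_j)-o(1).
\end{align*}
Iterating down to $j=1$ proves
\begin{equation}\label{eq:low}
\Delta_\infty\ge(\gamma-o(1))m+\Big(\frac{C(\eta,N)}{1+\eta}-o(1)\Big)\sqrt n .
\end{equation}

\emph{iii. The upper bound.} Let $\eta$ be small and $N$ so large that $t_N\le1/e$. In this step, the constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on the model. End the grid~\eqref{eq:grid} at the first $K$ with $t_K\le\eta\tau$. By~\eqref{eq:small}, successive ratios of the grid tend to $(1+\eta)^{-1/d}$. The schedule is thus regular, with a constant that does not depend on $N$. Put $z_0=z_1-\eta^{-1/2}$ and choose
\begin{align*}
b_K&=\max_{N\le j\le K}\big((1+\eta)B_j-A(t_{j+1})\big),\\
b_j&=b_{j+1}+(1+\eta)P_j\quad(N\le j<K),\\
b_j&=b_N+z_j\sqrt n\quad(0\le j<N).
\end{align*}
Condition~\eqref{eq:cover} holds for $j\ge N$ by construction. It holds for $j<N$ because $A(t_{j+1})=\Theta(n)$ there. Also $|b_0|=O(\sqrt{nL})$, so Lemma~\ref{lem:barrier} applies.

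In the maximum defining $b_K$, a term with $j<K$ is negative unless $t_j=O(\tau)$. For such $j$, \eqref{eq:small} and~\eqref{eq:m} bound it by $(1+O(\eta))m$. The term $j=K$ is positive and is $O(\sqrt\eta)\,m$. Hence $0<b_K\le(1+O(\eta))m$.

By~\eqref{eq:stage}, the quantity $\gamma(b_N-b_K)$ and the terms $j>N$ of~\eqref{eq:cost} add up to at most $\alpha_{\eta,N}\sqrt n$. Here
\[
\alpha_{\eta,N}=C_\eta\sum_{j\ge N}\sqrt{t_j\ln(1/t_{j+1})}
\]
is summed over the infinite grid~\eqref{eq:grid}, and it tends to $0$ as $N\to\infty$.

For $j\le N$, put $U_j=(M_j+Q_j-n-b_N)/\sqrt n$ and $\xi_j=D_j/\sqrt n$. Then $U_0=z_0$ and
\[
U_j=\max\{z_j,\ U_{j-1}+(M_j-M_{j-1})/\sqrt n\},
\]
where $\xi_j$ is the amount added by taking the maximum. Since $\E D_j^2=O(n)$ and $U_N\ge0$, the term $\gamma b_0$ and the terms $j\le N$ of~\eqref{eq:cost} add up to
\[
\gamma b_N+\sqrt n\,\E\Big[h_N(U_N)+\sum_{j=1}^N\psi_j\xi_j\Big]+O(1).
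\]
The normalized increments of $M$ are uncorrelated. By the multivariate central limit theorem, they converge jointly to independent Gaussians $G_0,\dots,G_{N-1}$, with $\Var G_0=\sigma^2-V(t_1)$. The bracket is a Lipschitz function of these increments, whose second moments are bounded. By the choice of the $z_j$, its expectation converges to
\begin{multline*}
\eta\,\E(\eta^{-1/2}-G_0)^++\E h_1\big(z_1+(G_0-\eta^{-1/2})^+\big)\\
\le\sqrt\eta+\eta\sigma+C(\eta,N)+\gamma\sigma^2\sqrt\eta .
\end{multline*}
We used the slope bound on $h_1$ and $(x-\eta^{-1/2})^+\le\sqrt\eta\,x^2$. Therefore, for large $n$,
\begin{multline}\label{eq:up}
\Delta_\infty\le(1+O(\eta))\gamma m\\
+\big(C(\eta,N)+O(\sqrt\eta)+\alpha_{\eta,N}\big)\sqrt n .
\end{multline}

For $L=\ln n$ we have $m=o(\sqrt n)$. Comparing one instance of~\eqref{eq:up} with all instances of~\eqref{eq:low} then shows that $C_*<\infty$. For general $L$, use $C(\eta,N)\le(1+\eta)C_*$ in~\eqref{eq:up}, and let $n\to\infty$, then $N\to\infty$, then $\eta\to0$. Together with~\eqref{eq:low}, this proves the theorem.
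\end{IEEEproof}

\section*{Proof of Thm.~\ref{thm:all}}
\begin{IEEEproof}
We have $e^{-1/\nu}\le\nu/e$ and $(\eps\nu)^{1/q}=\nu(\tau/\nu)^{1-1/q}$, with $q\ge4$. Hence $\tau\le\nu_{j+1}\le\nu_j\le1$, and $\nu_{j+1}\le\nu_j/2$ when $\nu_j\ge4\tau$. Each $\nu_j$ is continuous and nonincreasing in $\phi$. So $\phi_K$ exists, and $L\nu_K\le\phi$ holds exactly for $\phi\ge\phi_K$.

\emph{Lower bound.} If $\phi_K<2$, use $\Delta_K\ge\Delta_\infty$ and Thm.~\ref{thm:full}. Otherwise let $\phi=\phi_K/2$, so that $L\nu_j>\phi$ for all $j\le K$. Apply Lemma~\ref{lem:converse} with $\eta=1/2$ and $t_j=\kappa\nu_j$ for $1\le j\le K$, where $\kappa<1$ is a small constant. With $c$ independent of $\kappa$, we have $V(t_j)\ge c\kappa\nu_j$ for all $j$. There are three kinds of window.
\begin{itemize}
\item If $j=K$, then $A(t_{K+1})=0$ and $B_K\ge c\sqrt{\kappa n\phi}$.
\item If $j<K$ and $\nu_{j+1}=e^{-\phi/\nu_j}$, then $P_j\ge c\sqrt{\kappa n\phi}$.
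\item Otherwise $\nu_{j+1}^{d+1}=\sqrt{\eps\nu_j}$, and so
\[
\tfrac12B_j-A(t_{j+1})\ge(c\sqrt\kappa-a\kappa^{d+1})\sqrt{nL\nu_j}.
\]
\end{itemize}
For small $\kappa$, each case gives $\Omega(\sqrt{n\phi})$.

\emph{Upper bound.} We accelerate the recursion to make the $P_j$ summable. Let $\phi=\max\{\phi_K,\phi^\circ\}$ for a constant $\phi^\circ$ chosen below. Put $\hat\nu_0=1$ and
\[
\hat\nu_{j+1}=\max\{\nu_{j+1}^2,\ (\eps\hat\nu_j)^{1/q}\}.
\]
By induction, $\max\{\tau,\nu_j^2\}\le\hat\nu_j\le\nu_j$. Let $K'$ be the smaller of $K$ and the first $j$ with $\hat\nu_j\le4\tau$. Then $\hat\nu_{j+1}\le\hat\nu_j/2$ for $j<K'$, and $L\hat\nu_{K'}\le4L\nu_K\le4\phi$.

Poll at $t_j=\kappa\hat\nu_j$ for $1\le j\le K'$, now with $\kappa>1$. As long as $t_1<v^*$, we have for $j<K'$
\[
B_j\le C\sqrt{\kappa nL\hat\nu_j},\qquad A(t_{j+1})\ge c\kappa^{d+1}\sqrt{nL\hat\nu_j},
\]
with $c,C$ independent of $\kappa$. Fix $\kappa$ so that these bounds give $A(t_{j+1})\ge2B_j$. Then fix $\phi^\circ$ so that $t_1\le\min\{v^*/2,1/e\}$ for large $n$. The schedule is regular, and the maximum in Lemma~\ref{lem:achieve} is $O(B_{K'})=O(\sqrt{n\phi})$.

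It remains to bound $\sum_j P_j$. We claim that
\[
\ln(1/\hat\nu_{j+1})\le2\phi/\sqrt{\hat\nu_j}.
\]
If $\hat\nu_j=\nu_j^2$, this follows from $\hat\nu_{j+1}\ge\nu_{j+1}^2\ge e^{-2\phi/\nu_j}$. Otherwise $\hat\nu_j\le\eps^{1/q}$, and the left side is at most
\[
\ln(1/\tau)\le2\ln(1/\hat\nu_j)\le2/\sqrt{\hat\nu_j}.
\]
Thus $P_j=O(\sqrt{n\phi}\;\hat\nu_j^{1/4})$. These terms sum to $O(\sqrt{n\phi})$, and $\Delta_K\le\Delta_{K'}=O(\sqrt{n\phi_K})$.
\end{IEEEproof}

\section*{Proof of Cor.~\ref{cor:polls}}
\begin{IEEEproof}
i. Let $w_0=\phi$ and $w_{j+1}=\phi e^{w_j}$. Then $\nu_j\ge\phi/w_j$, with equality as long as the first entry in~\eqref{eq:ladder} attains the maximum. If the second entry attains it in one of the first $K$ steps, then $\nu_K\le\eps^{1/q}\le1/L$. In either case, $L\nu_K\le\phi$ iff $w_K\ge L$.

We have $w_{j+1}\ge e^{w_j}$ and $2w_{j+1}\le2w_je^{w_j}\le e^{2w_j}$. So $w_K$ lies between the $K$-fold exponentials of $\phi$ and of $2\phi$, which gives $L_K/2\le\phi_K\le L_K$. In this range $\Delta_\infty=\Theta(\sqrt n)$, and $L_K=O(1)$ iff $K\ge\log^*L-O(1)$.

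ii. Here $\phi_K\ge L\tau\ge\ln n$. For $\phi\ge\ln n$, the first entry in~\eqref{eq:ladder} is at most $1/n\le\tau$. Hence $\nu_K=\eps^{\theta_K}$ and $\phi_K=L\eps^{\theta_K}$. Since $\Delta_\infty=\Theta(\sqrt{nL\tau})$, the ratio $\Delta_K/\Delta_\infty$ is bounded iff $q^{-K}\ln(1/\eps)$ is bounded.
\end{IEEEproof}

\section*{Proof of Thm.~\ref{thm:fixed}}
\begin{IEEEproof}
Each part applies Lemmas~\ref{lem:converse} and~\ref{lem:achieve} with arbitrarily small $\eta$.

i. Without polls there is one window, and $B_0=\sigma\sqrt{2nL}$. Alg.~\ref{alg} reduces to the threshold policy with target $n+(1+\eta)B_0$. Let $\eta$ tend to $0$ slowly enough with $n$.

ii. For fixed $K$, all of $L_0,\dots,L_K$ diverge. In this range, $1/L\ge\tau$ and $nL^{-d-1}\ge\sqrt{nL}$.

For the upper bound, take $t_j=\kappa/L_{K-j}$ for $1\le j\le K$. If the constant $\kappa$ is large, then $A(t_{j+1})\ge A(\kappa/L)\ge2B_j$ for $j<K$. Moreover $P_0\sim\sigma\sqrt{2dnL_K}$, while $B_K$ and the other $P_j$ are $O(\sqrt n)$.

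For the lower bound, take $t_j=L_K^2/L_{K-j}$. Then $\ln(1/t_{j+1})\sim L_{K-j}$ for $j<K$. Again $P_0\sim\sigma\sqrt{2dnL_K}$. Now $B_K$ and the $P_j$ with $1\le j<K$ are $\Theta(\sqrt n\,L_K)$, which is of larger order. So the minimum in Lemma~\ref{lem:converse} is at least $(1-\eta)P_0$.

iii. By induction, $y_j=\Theta(\eps^{(1+\theta_j)/2})$. For a constant $\kappa>0$ and $0\le j<K$, take
\[
t_{j+1}=\kappa(y_j/a)^{1/(d+1)}=\Theta(\eps^{\theta_{j+1}}).
\]
This schedule is regular, and $t_1\to0$. We have $B_0=ny_0$ and, by~\eqref{eq:small},
\[
B_{j+1}\sim\sqrt\kappa\,ny_{j+1},\qquad A(t_{j+1})\sim\kappa^{d+1}ny_j .
\]

Let $\kappa>1$ and let $\eta$ be small. The maximum in Lemma~\ref{lem:achieve} is then attained at $j=K$, since the other terms are negative. As $L\tau\ge1$, we have $ny_K\ge c\sqrt{n\eps^{\theta_K}/\tau}$, and $\eps^{\theta_K}/\tau$ is a fixed negative power of $\eps$. Hence $\sqrt n$ and all $P_j=O(\sqrt{n\ln(1/\eps)})$ are $o(ny_K)$. This gives
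\[
\Delta_K\le(1+\eta+o(1))\gamma\sqrt\kappa\,ny_K .
\]

Let instead $\kappa<1$, again with $\eta$ small. For $j<K$ we have $(1-\eta)B_j-A(t_{j+1})=\Omega(ny_j)$, which is of larger order than $ny_K$. Lemma~\ref{lem:converse} gives
\[
\Delta_K\ge\big((1-\eta)^2-o(1)\big)\gamma\sqrt\kappa\,ny_K .
\]
Letting $\eta\to0$ and then $\kappa\to1$ in both bounds completes the proof.
\end{IEEEproof}

\end{document}
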